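\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Time-uniform near-optimal particle filtering from a stable estimator,
for Lipschitz systems with Gaussian process noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flayac, Dahia, H\'eriss\'e and Jean showed that a particle filter approximately
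solves the estimation step of a joint estimation and control problem, with
constants that grow with time. This paper gives bounds that are uniform in time
and hold under feedback. The dynamics are Lipschitz with additive nondegenerate
Gaussian noise, and the likelihood has local envelopes of bounded integral. The
filter is a gated bootstrap filter on a moving window, restarted around a given
reference predictor, with $N$ likelihood evaluations per step. If the reference
is a contracting observer with sub-Gaussian disturbances, the Mean Square Error
exceeds the optimal one by $O((\log N)^{3d+6}/N)$ at all times, in dimension $d$.
If its error only has a bounded moment of order $p>2$, the excess is
$O((\log N)^{1-p/2})$. Two-dimensional examples show that, in the worst case and
among algorithms making $N$ likelihood evaluations per step, the first rate is
optimal up to logarithms and the second up to a constant. The signal may be
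unstable, and no signal-to-noise condition is imposed.
\end{abstract}

\section{Introduction}

A partially observed control system needs a state estimate that stays accurate
for as long as the system runs, at a fixed cost per step. Flayac, Dahia,
H\'eriss\'e and Jean \cite{FDHJ} pose estimation and control as one
infinite-horizon problem and split it into an optimal estimation step and a
modified control step. For the first step they prove
\cite[Theorem 5.5]{FDHJ} that the Mean Square Error (MSE) $e_{k,N}$ of a particle
filter and the optimal MSE $e_{k,*}$ satisfy
\begin{equation}\label{eq:source}
 e_{k,*}\le e_{k,N}\le (1+N^{-q})\,e_{k,*}+(1+N^q)\,\frac{C_k}{N},
 \qquad N\ge \bar N_k,\quad 0<q<1 .
\end{equation}
Two obstacles prevent the use of \eqref{eq:source} over an infinite horizon.

First, $C_k$ and $\bar N_k$ generally grow at least exponentially with $k$. It is
noted in \cite[Remark 5.2]{FDHJ} that a bound uniform in $k$ would let a particle
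filter inherit the moment stability of a suboptimal estimator, such as an
extended Kalman filter \cite{Reif}, and outperform it. That question is left open
there. Classical time-uniform bounds assume a mixing signal \cite{DMG,LGO04}.
Results on non-compact spaces use drift or local minorisation conditions
\cite{Whiteley,DMO,Lyap}, or give time-averaged convergence without a rate for
ergodic signals \cite{vH}. The closest works are \cite{LGO03,OR,HC}. They treat
non-ergodic signals by truncation, but need sufficiently accurate observations,
so that the truncation errors stay small when summed over the memory of the
truncated filter.

Secondly, \eqref{eq:source} is derived for a fixed record of controls and
observations, whereas under feedback the record depends on the particles. Tan
and Xu \cite{TX} obtain time-uniform bounds in closed loop, assuming a uniform
Doeblin condition and a likelihood bounded above and below.

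In this paper both obstacles are removed for Lipschitz dynamics with additive
nondegenerate Gaussian noise, under an upper envelope condition on the
likelihood. The stable estimator is handed to the particle filter, which uses it
to restart. The main point is that the stability of this estimator already forces
the optimal filter to forget its past. There are three results.
\begin{itemize}
\item With a contracting observer and sub-Gaussian disturbances,
$\sup_k(e_{k,N}-e_{k,*})\le C(\log N)^{3d+6}/N$ under every feedback policy
(Theorem \ref{thm:fast}).
\item With any predictor whose squared errors are uniformly integrable,
$\sup_k(e_{k,N}-e_{k,*})\to0$. A bounded moment of order $p>2$ gives the rate
$(\log N)^{1-p/2}$ (Theorem \ref{thm:slow}).
\item In dimension two and in the worst case, no algorithm with $N$ likelihood
evaluations per step improves the first rate by more than logarithms, or the
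second by more than a constant. Without the reference predictor, a bound on the
optimal MSE gives no bound on the MSE of such an algorithm
(Theorem \ref{thm:lower}).
\end{itemize}
The filter differs from that of \cite{FDHJ}, and neither set of hypotheses
contains the other (Remark \ref{rem:compare}).

Several ingredients are borrowed. Gating comes from \cite{LGO03,OR,HC}, and
combining particles with a moving horizon is discussed in \cite{RB}. The variance
computation adapts the second-moment analysis of \cite{CDG}; for a single
importance sampling step, averaging over the observation is studied in
\cite{GEM}. Two copies of the signal are used to prove forgetting in
\cite{KV,DFMP}, and the way they are exchanged here is a one-dimensional case of
cluster swapping \cite{Sheffield}. The choice of a random restart time, at which
a martingale increment is small, resembles the pinning argument of
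\cite{Montanari}.

Section \ref{sec:not} fixes notations and Section \ref{sec:setup} describes the
model. Section \ref{sec:main} contains the filter and the upper bounds, and
Section \ref{sec:lower} the lower bounds. Sections \ref{sec:coupled} and
\ref{sec:tan} return to the coupled problem and to Terrain-Aided Navigation. The
longer proofs are in the appendices.

\section{Notations}\label{sec:not}

The Euclidean norm is $|\cdot|$, the closed ball of centre $x$ and radius $R$ is
$B(x,R)$, and $\Pi_R$ is the projection onto $B(0,R)$. We write
$\langle\mu,\varphi\rangle=\int\varphi\,d\mu$ and $z_{j:k}=(z_j,\dots,z_k)$. The
sub-Gaussian norm is $\|Z\|_{\psi_2}=\inf\{s>0:\E e^{|Z|^2/s^2}\le2\}$. If
$\|Z\|_{\psi_2}\le s$, then
\begin{equation}\label{eq:subg}
 \PP(|Z|>r)\le 2e^{-r^2/s^2},\qquad
 \E\big[|Z|^2\one_{|Z|>r}\big]\le 4s^2e^{-r^2/(2s^2)} .
\end{equation}
Positive constants $C,c$ may change from line to line. They depend only on the
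dimension and on the quantities named in the assumptions in force. They never
depend on time, on the parameters of the filter or on the policy.

\section{Elements of stochastic estimation and control}\label{sec:setup}

\subsection{Setup}

The state $X_k\in\R^d$ and the observation $Y_k\in\R^{n_y}$ satisfy
\begin{equation}\label{eq:model}
 X_{k+1}=f(X_k,U_k)+\xi_k,\qquad Y_k=h(X_k,\eta_k),\qquad X_0\sim p_0 .
\end{equation}
The maps $f,h$ are measurable, the $\xi_k$ are standard Gaussian, the $\eta_k$ are
identically distributed, and $X_0$ and all the noises are independent. A positive
definite covariance for $\xi_k$ reduces to this case by a linear change of
coordinates; by \eqref{eq:pyth} below, this only changes constants. The transition
density is $K(z,x,u)=(2\pi)^{-d/2}e^{-|z-f(x,u)|^2/2}$. Given $X_k=x$, the
observation is assumed to have a Lebesgue density $\rho(\cdot,x)$.

\begin{assumption}\label{as:lip}
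$|f(x,u)-f(x',u)|\le L|x-x'|$ for all $x,x',u$.
\end{assumption}

\begin{assumption}\label{as:env}
There are a measurable $\bar\rho$ and $\kappa<\infty$ such that
$\rho(y,x)\le\bar\rho(y,z)$ whenever $|x-z|\le1$, and
$\int\bar\rho(y,z)\,dy\le\kappa$ for all $z$.
\end{assumption}

The likelihood may therefore vanish or be discontinuous.

The random numbers used by the filter at time $k$ form a seed $S_k$. The seeds are
independent of each other, of $X_0$ and of the noises. A \emph{policy} makes $U_k$
a measurable function of $(Y_{0:k},S_{0:k})$, so the control may use the current
and past particles. The information vector is $I_k=(Y_{0:k},U_{0:k-1})$.

\subsection{Optimal estimation and reference predictors}

A \emph{reference predictor} is a sequence $\bar X_k$ of measurable functions of
$(I_{k-1},U_{k-1})$, with $\bar X_0$ deterministic. Set
\[
 D_k=|X_k-\bar X_k|,\qquad a(r)=\sup_k\PP(D_k>r),\qquad
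 \tau(r)=\sup_k\E\big[D_k^2\one_{D_k>r}\big],
\]
all computed under the policy in use. Note that $r^2a(r)\le\tau(r)$.

Once the seeds are fixed, the policy is deterministic. Hence the law of $X_k$
given $Y_{0:k}$ and the seeds is the usual Bayes filter $\mu_k$, a function of
$I_k$. Let $\widehat X_k^*$ be its mean and
$e_{k,*}=\E|X_k-\widehat X^*_k|^2$. If $\E D_k^2<\infty$, then $e_{k,*}$ is finite
and, by orthogonality, every estimate $\widehat X_k$ built from $Y_{0:k}$ and the
seeds satisfies
\begin{equation}\label{eq:pyth}
 \E|X_k-\widehat X_k|^2=e_{k,*}+\E|\widehat X_k-\widehat X_k^*|^2 .
\end{equation}
Using \eqref{eq:pyth} in place of Young's inequality already turns the excess in
\eqref{eq:source} into $C_k/N$. The difficulty is the dependence on $k$.

\section{Particle filtering and time-uniform near-optimal estimation}
\label{sec:main}

\subsection{Particle filtering}

The filter has a budget $N$, an integer $m$ with $2\le2m\le N$, and a radius
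$R\ge1$. It uses $P=\lfloor N/(2m)\rfloor$ particles. At time $n$ it does the
following with the fresh seed $S_n$.
\begin{enumerate}
\item If $n<2m$, set $t=0$ and $\lambda_0=p_0$. Otherwise draw $t$ uniformly from
$\mathcal T_n=\{n-2m+1,\dots,n-m\}$, and let $\lambda_t$ be the uniform law on
$B(\bar X_t,R)$. Draw $x_t^1,\dots,x_t^P$ independently from $\lambda_t$.
\item For $k=t,\dots,n$, compute normalised weights
$\omega_k^i\propto G_k(x_k^i)$, where
\[
 G_k(x)=\rho(Y_k,x)\one_{|x-\bar X_k|\le m}.
\]
If $k<n$, draw $x_{k+1}^1,\dots,x_{k+1}^P$ independently from
$\sum_i\omega_k^iK(\cdot,x_k^i,U_k)$.
\item Set $\mu_n^N=\sum_i\omega_n^i\delta_{x_n^i}$, or
$\mu_n^N=\delta_{\bar X_n}$ if all the weights vanished at some step. Return
\[
 \widehat X_n^N=\bar X_n+R\,\langle\mu_n^N,\varphi\rangle,\qquad
 \varphi(x)=R^{-1}\Pi_R(x-\bar X_n).
\]
\end{enumerate}
Each time step takes at most $N$ particle draws and $N$ likelihood evaluations,
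and only the last $2m$ values of $(Y_k,U_k,\bar X_k)$ are stored. The total MSE is
$e_{n,N}=\E|X_n-\widehat X_n^N|^2$.

\subsection{Near-optimal estimation}

\subsubsection{Statement of the problem}

Fix $n$ and let $\G_k=\sigma(S_{0:n-1},Y_{0:k})$ for $-1\le k\le n$. Then $U_k$ is
$\G_k$-measurable for $k<n$, $\bar X_k$ is $\G_{k-1}$-measurable, and $S_n$ is
independent of $\G_n\vee\sigma(X_{0:n})$.

For $t\ge1$, let $\PP_t$ be the law of $(S_{0:n-1},X_{0:n},Y_{0:n})$ when $X_t$ is
drawn from $\lambda_t$ instead of the dynamics. The policy and the predictor remain
the same functions of the observations and seeds. With
$v=(2\pi)^{-d/2}\operatorname{vol}B(0,R)\le R^d$,
\begin{equation}\label{eq:rn}
 \frac{d\PP_t}{d\PP}=v^{-1}\one_{D_t\le R}\;e^{|X_t-f(X_{t-1},U_{t-1})|^2/2},
 \qquad\text{so}\qquad \one_{D_t\le R}\,\PP\le v\,\PP_t .
\end{equation}
Set $\PP_0=\PP$ and $\Xi_t=\{D_k>m\text{ for some }t\le k\le n\}$. Let $\pi_t$ be
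the law of $X_n$ given $\G_n$ under $\PP_t$, which is the exact filter restarted
from $\lambda_t$, and let $\varepsilon_t=\PP_t(\Xi_t\mid\G_n)$. Both are defined by
Bayes' formula. Where its denominator vanishes, put $\pi_t=\delta_{\bar X_n}$ and
$\varepsilon_t=1$. The error due to restarting and gating is measured, under the
true law, by
\[
 F_t=\E|\langle\pi_t-\mu_n,\varphi\rangle|^2+\E\varepsilon_t,\qquad
 \bar F_n=\frac1m\sum_{t\in\mathcal T_n}F_t\quad(n\ge2m),
\]
with $\bar F_n=0$ for $n<2m$. The first lemma reduces the problem to bounding
$\bar F_n$.

\begin{lemma}\label{lem:particle}
Under Assumptions \ref{as:lip} and \ref{as:env}, if $\sup_k\E D_k^2<\infty$, then
for all $n\ge0$,
\[
 0\le e_{n,N}-e_{n,*}\le
 C\tau(R)+CR^2\Big(\bar F_n+m\,a(m)+\frac{R^dm^{d+2}}{N}\Big),
\]
where $C$ depends only on $d,L,\kappa$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:particle}.
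\end{proof}

\subsubsection{Bound on the total MSE with a contracting observer}

\begin{assumption}\label{as:obs}
The predictor is $\bar X_{k+1}=\bar f(\bar X_k,U_k,Y_k)$. There are a norm
$|\cdot|_o$, a number $\theta\in[0,1)$ and a measurable $w\ge0$ such that, for all
$x,\bar x,u,\xi,\eta$,
\[
 \big|f(x,u)+\xi-\bar f(\bar x,u,h(x,\eta))\big|_o
 \le\theta|x-\bar x|_o+w(\xi,\eta).
\]
Moreover, $\|w(\xi_0,\eta_0)\|_{\psi_2}$ and $\|D_0\|_{\psi_2}$ are finite.
\end{assumption}

The disturbance $w$ need not be small, so the observer may be very inaccurate.
With $W_j=w(\xi_j,\eta_j)$, iteration gives, under any policy and for any value of
$X_t$,
\begin{equation}\label{eq:iss}
 D_k\le C\Big(\theta^{k-t}D_t+\sum_{j=t}^{k-1}\theta^{k-1-j}W_j\Big),\qquad k\ge t.
\end{equation}
In particular $\sup_k\|D_k\|_{\psi_2}\le C$.

\begin{lemma}\label{lem:fast}
Under Assumptions \ref{as:lip} and \ref{as:obs}, if $R=\sqrt m$, then
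$\bar F_n\le Ce^{-cm}$ for all $n$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:fast}.
\end{proof}

\begin{theorem}\label{thm:fast}
Let the system \eqref{eq:model} satisfy Assumptions \ref{as:lip}, \ref{as:env}
and \ref{as:obs}. Take $m=\lceil(\log N)^2\rceil$ and $R=\sqrt m$. There is
$C<\infty$ such that, for every $N\ge30$, every policy and every $k\ge0$,
\[
 e_{k,*}\le e_{k,N}\le e_{k,*}+C\,\frac{(\log N)^{3d+6}}{N}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:subg} and Lemma \ref{lem:fast}, each of $\tau(R)$, $a(m)$ and
$\bar F_k$ is at most $Ce^{-cm}$. Lemma \ref{lem:particle} bounds the excess by
$Cm^2e^{-cm}+Cm^{3+3d/2}/N$. Finally $e^{-cm}\le C/N$.
\end{proof}

\begin{remark}
Assumption \ref{as:obs} covers the following cases, for sub-Gaussian $X_0$.
If $f$ is a uniform contraction in $x$, take $\bar f=f(\bar x,u)$, whatever the
sensor. If $f$ is Lipschitz and $Y_k=h_0(X_k)+\eta_k$, with $h_0$ a bi-Lipschitz
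bijection and $\eta_k$ sub-Gaussian of any size, take
$\bar f=f(h_0^{-1}(y),u)$. Section \ref{sec:tan} gives examples in which the
dynamics need not be stable and the sensor need not be invertible. The constant $C$ has not been optimised
and can be very large.
\end{remark}

\begin{remark}
The plain bootstrap filter does not satisfy Theorem \ref{thm:fast}. Take
$X_{k+1}=2X_k+\xi_k$ and $Y_k=X_k+\eta_k$, with $X_0$ and $\eta_k$ standard
Gaussian. If $\xi^i_k$ are the noises of the particles, the gap
$g_k=X_k-\max_ix_k^i$ satisfies $g_{k+1}\ge2g_k+\xi_k-\max_i\xi_k^i$. Thus
$2^{-k}g_k\ge g_0-\sum_{j\ge0}2^{-j-1}|\xi_j-\max_i\xi_j^i|$, and the right side
exceeds $1$ with positive probability. For any fixed number of particles, the MSE
grows at least like $4^k$.
\end{remark}

\subsubsection{Bound on the total MSE with an arbitrary stable predictor}

We now assume nothing about how the predictor works. It need not recover from a
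displacement of the state. The random restart time compensates for this.

\begin{lemma}\label{lem:slow}
For any system \eqref{eq:model}, any policy, any reference predictor and any $n$,
\[
 \bar F_n\le15\,a(R)+e^{2R^2}\Big(\frac1m+2m\,a(m)\Big).
\]
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:slow}.
\end{proof}

\begin{theorem}\label{thm:slow}
Let the system \eqref{eq:model} satisfy Assumptions \ref{as:lip} and
\ref{as:env}. Take $m=\lfloor(N/2)^{1/(d+3)}\rfloor$ and
$R=\frac12\sqrt{\log m}$, with $N$ large enough that $R\ge1$. If
$\sup_k\E D_k^2\le\sigma^2$ under the policy in use, then for every $k\ge0$,
\begin{equation}\label{eq:slow}
 e_{k,*}\le e_{k,N}\le e_{k,*}+C\big(\tau(R)+N^{-1/(3d+9)}\big),
\end{equation}
where $C$ depends only on $d,L,\kappa,\sigma$. In particular,
$\sup_k(e_{k,N}-e_{k,*})$
\begin{enumerate}
\item[(a)] tends to $0$ if the $D_k^2$ are uniformly integrable;
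\item[(b)] is $O((\log N)^{1-p/2})$ if $\sup_k\E D_k^p<\infty$ for some $p>2$;
\item[(c)] is $O(N^{-1/(8(d+3)s^2)})$ if $\sup_k\|D_k\|_{\psi_2}\le s$ for some
$s\ge1$.
\end{enumerate}
If the policy depends on $N$, the conditions in (a)--(c) are required uniformly
in $N$.
\end{theorem}
\begin{proof}
We have $e^{2R^2}=\sqrt m$, $a(m)\le\sigma^2/m^2$, $m^{d+2}/N\le1/m$ and
$R^2a(R)\le\tau(R)$. Lemmas \ref{lem:particle} and \ref{lem:slow} bound the excess
by $C\tau(R)+CR^2(m^{-1/2}+R^d/m)\le C(\tau(R)+m^{-1/3})$. This proves
\eqref{eq:slow} and (a). For (b), use $\tau(R)\le R^{2-p}\sup_k\E D_k^p$. For (c),
\eqref{eq:subg} gives $\tau(R)\le4s^2m^{-1/(8s^2)}$.
\end{proof}

\begin{remark}
Any estimator $\widehat X^{sub}_k$ based on $I_k$ gives a predictor
$\bar X_{k+1}=f(\widehat X_k^{sub},U_k)$ with
$D_{k+1}\le L|X_k-\widehat X^{sub}_k|+|\xi_k|$. Let $X_0$ be square integrable. If
$\widehat X^{sub}_k$ has bounded MSE, so does the particle filter. If its squared
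errors are uniformly integrable, then for each $\delta>0$ a single budget $N$ makes
the particle filter better at every time at which $\widehat X_k^{sub}$ is at least
$\delta$ above the optimal MSE. For the present class of systems, this is the
statement sought in \cite[Remark 5.2]{FDHJ}.
\end{remark}

\begin{remark}\label{rem:compare}
Theorem 5.5 of \cite{FDHJ} needs no Lipschitz condition and no reference
predictor. It assumes instead that the predictive density of $Y_k$, evaluated at
$Y_k$, is at least some $\gamma_k>0$, and that
$b=\sup_{x,y}|x|^2\rho(y,x)<\infty$. The set where this density is positive then
has volume at most $1/\gamma_k$, and it carries $\rho(\cdot,X_k)$ almost surely.
Integrating over this set gives $|X_k|^2\le b/\gamma_k$. Those hypotheses thus
force a bounded state and exclude \eqref{eq:model}.
\end{remark}

\section{Optimality of the error bounds}\label{sec:lower}

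Let $\mathcal C$ be the class of systems \eqref{eq:model} with $d=2$, $n_y=1$ and
deterministic controls that satisfy Assumptions \ref{as:lip} and \ref{as:env} with
$L=4$ and $\kappa=3/2$. An \emph{algorithm of budget $N$} knows $f$, $p_0$ and the
controls, and receives the observations. It accesses $\rho$ only by evaluating it
at adaptively chosen points, at most $N(k+1)$ times in total before estimating
$X_k$. Randomisation, memory and other computations are unrestricted. Its MSE is
denoted by $e_k$.

\begin{theorem}\label{thm:lower}
For every algorithm of budget $N$, each of the following holds for some system in
$\mathcal C$.
\begin{enumerate}
\item[(i)] $f=0$, $p_0$ is standard Gaussian, and $e_0-e_{0,*}\ge1/(8\pi N)$.
\item[(ii)] Given $p\ge2$ and $N\ge N_0(p)$: $\sup_k\E|X_k|^p\le C_p$ and
$\sup_k(e_k-e_{k,*})\ge c_p(\log N)^{1-p/2}$, where $C_p,c_p>0$ depend only on $p$.
\item[(iii)] Given $s\ge32$ and $N\ge N_0$: $\sup_k\|X_k\|_{\psi_2}\le s$ and
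$\sup_k(e_k-e_{k,*})\ge N^{-512/s^2}$.
\item[(iv)] Given $b>0$: $\sup_ke_{k,*}\le8$ and $\sup_ke_k\ge b$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
In (i)--(iii) the reference predictor can be taken to be $\bar X_k=0$, which
every algorithm knows. In (i), Assumption \ref{as:obs} holds with $\bar f=0$, so
Theorem \ref{thm:fast} is sharp up to logarithms. By (ii),
Theorem \ref{thm:slow}(b) is sharp up to a constant, and for $p=2$ no bound tending
to zero can depend on $d,L,\kappa,\sigma$ alone. By (iii), the exponent in
Theorem \ref{thm:slow}(c) has the right order in $s$, so light tails cannot replace
contraction in Theorem \ref{thm:fast}. By (iv), it is not enough that a stable
estimator exists: it must be available. These are worst-case statements, and the
system depends on $N$ and on the algorithm.
\end{remark}

\section{Coupled optimal estimation and control}\label{sec:coupled}

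For a control cost $g^c\ge0$ and $\alpha\in(0,1)$, the normalised cost of the joint
problem of \cite{FDHJ} is
\[
 J_\alpha=(1-\alpha)\sum_{k\ge0}\alpha^k\,
 \E\big[g^c(X_k,U_k,\xi_k)+|X_k-\widehat X_k|^2\big].
\]
Let $J^*_\alpha$ be the same cost with $\widehat X_k=\widehat X_k^*$. It is the cost
of the control step in \cite[Theorem 4.1]{FDHJ}, and its infimum $V_\alpha$ over
policies is the value of the joint problem.

\begin{proposition}
In the setting of Theorem \ref{thm:fast}, for every $\alpha\in(0,1)$ and every
policy with $J_\alpha^*\le V_\alpha+\delta$, the estimates $\widehat X_k^N$ give
$J_\alpha\le V_\alpha+\delta+C(\log N)^{3d+6}/N$.
\end{proposition}
\begin{proof}
We have $J_\alpha=J_\alpha^*+(1-\alpha)\sum_k\alpha^k(e_{k,N}-e_{k,*})$. Apply
Theorem \ref{thm:fast}.
\end{proof}

One budget therefore solves the estimation step for all discount factors. The
proposition does not construct the control policy.

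\section{An application: Terrain-Aided Navigation}\label{sec:tan}

Consider the system
\begin{equation}\label{eq:lin}
 X_{k+1}=\mathsf AX_k+\mathsf BU_k+\xi_k,\qquad Y_k=\mathsf CX_k+g(X_k)+\eta_k .
\end{equation}

\begin{proposition}\label{prop:tan}
Suppose that $(\mathsf A,\mathsf C)$ is detectable, $g$ is bounded and measurable,
$\xi_k$ is centred Gaussian with positive definite covariance, $X_0$ is
sub-Gaussian, and $\eta_k$ has a density bounded by $c_0^{-1}e^{-c_0|y|^2}$ for some
$c_0>0$. Then Theorem \ref{thm:fast} applies to \eqref{eq:lin}.
\end{proposition}
\begin{proof}
Change coordinates so that $\xi_k$ is standard. Assumption \ref{as:lip} is clear.
For Assumption \ref{as:env}, take
$\bar\rho(y,z)=c_0^{-1}\exp(-c_0(|y-\mathsf Cz|-r)_+^2)$ with
$r=\|\mathsf C\|+\sup|g|$. By detectability there are a gain $\mathsf G$ and a norm
$|\cdot|_o$ for which $\mathsf A-\mathsf{GC}$ is a strict contraction. Assumption
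\ref{as:obs} holds with
$\bar f(\bar x,u,y)=\mathsf A\bar x+\mathsf Bu+\mathsf G(y-\mathsf C\bar x)$ and
$w(\xi,\eta)=|\xi-\mathsf G\eta|_o+\sup|\mathsf Gg|_o$.
\end{proof}

In the navigation model of \cite{FDHJ}, a drone with double integrator dynamics
measures its velocity and its height above a bounded terrain map. This has the
form \eqref{eq:lin}, with the map contained in $g$. The linear part does not detect
the horizontal position, and over flat ground no estimator has bounded MSE. Some
further hypothesis is therefore needed.

Suppose that a horizontal position measurement is added, with noise of any size
allowed by Proposition \ref{prop:tan}. Then $(\mathsf A,\mathsf C)$ is detectable.
The linear observer ignores the map, but the particle filter built on it is
near-optimal at all times, for every bounded map and every guidance law. Without
this measurement, Theorem \ref{thm:slow} applies when a stable navigation filter is
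available for the guidance law in use.

\section{Conclusion}

For Lipschitz systems with nondegenerate additive Gaussian noise and a locally
dominated likelihood, an estimator with uniformly integrable squared errors can be
upgraded to a particle filter that is near-optimal at all times, at a fixed
additional cost per step. A contracting observer with sub-Gaussian disturbances
gives the Monte Carlo rate up to logarithms. A moment bound of order $p>2$ alone
gives a logarithmic rate, which is the worst-case truth. Degenerate process noise
and the solution of the control step are not treated here.

\appendix

\section{Proof of Lemma \ref{lem:particle}}\label{app:particle}

\paragraph{Step 1: reduction.}
By Jensen's inequality,
$\E|\widehat X_n^*-\bar X_n-R\langle\mu_n,\varphi\rangle|^2
\le\E(D_n-R)_+^2\le\tau(R)$. So \eqref{eq:pyth} gives
\begin{equation}\label{eq:red}
 0\le e_{n,N}-e_{n,*}\le2\tau(R)+2R^2\,\E|\langle\mu_n^N-\mu_n,\varphi\rangle|^2 .
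\end{equation}
The start time $t$ is independent of the system up to time $n$, and we condition on
it. Let $\tilde\pi_t$ be the law of $X_n$ under $\PP_t$ given $\G_n$ and $\Xi_t^c$,
or $\delta_{\bar X_n}$ if $\varepsilon_t=1$. As $|\varphi|\le1$, we have
$|\langle\tilde\pi_t-\pi_t,\varphi\rangle|\le2\varepsilon_t$. With
$\mathcal E=|\langle\mu_n^N-\tilde\pi_t,\varphi\rangle|^2\le4$, it follows that
\begin{equation}\label{eq:split}
 \E|\langle\mu_n^N-\mu_n,\varphi\rangle|^2\le3\,\E\mathcal E+12F_t .
\end{equation}
For $t=0$, $\pi_0=\mu_n$ and $F_0=\PP(\Xi_0)\le2m\,a(m)$. It remains to bound
$\E\mathcal E$.

\paragraph{Step 2: a fixed record.}
Condition on $\G_{t-1}$ and fix $y=y_{t:n}$. Then $u_k$ is a function of $y_{t:k}$
and $\bar x_k$ a function of $y_{t:k-1}$. In this step, expectations concern the
particles only. For $t\le k\le j\le n$, define
\[
 g_{j,j}=G_j,\qquad
 g_{k,j}(x)=G_k(x)\int K(z,x,u_k)g_{k+1,j}(z)\,dz\quad(k<j),\qquad
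 Z_j=\langle\lambda_t,g_{t,j}\rangle .
\]
Define $\phi_k$ by the same backward recursion from $\phi_n=G_n\varphi$. Then
$|\phi_k|\le g_{k,n}$, and
$\langle\tilde\pi_t,\varphi\rangle=\langle\lambda_t,\phi_t\rangle/Z_n$ if $Z_n>0$.
Let $s_{k,j}\ge\sup_xg_{k,j}(x)$ be functions of $y_{t:j}$, chosen in Step 3 and
finite for almost all $y$.

Put $\hat Z_{t-1}=1$, $\hat\gamma_k=\hat Z_{k-1}P^{-1}\sum_i\delta_{x_k^i}$ and
$\hat Z_k=\langle\hat\gamma_k,G_k\rangle$. These are zero after a step at which all
weights vanish. By the resampling rule,
$k\mapsto\langle\hat\gamma_k,g_{k,j}\rangle$ is a martingale with mean $Z_j$ and
final value $\hat Z_j$. The particles of generation $k$ are independent and
identically distributed given the earlier generations. So the $k$th increments of
the martingales with indices $j$ and $n$ have conditional covariance at most
\[
 P^{-1}\hat Z_{k-1}^2\,\E[g_{k,j}(x_k^1)g_{k,n}(x_k^1)\mid\text{past}]
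 \le P^{-1}s_{k,j}\,\hat Z_{k-1}\,\E[\hat Z_n\mid\text{past}].
\]
Summing over $k$ gives
$\E[\hat Z_j\hat Z_n]\le Z_jZ_n+P^{-1}\sum_{k=t}^js_{k,j}\E[\hat Z_{k-1}\hat Z_n]$.
Define
\begin{equation}\label{eq:c}
 c_{t-1}=1,\qquad c_j=Z_j+P^{-1}\sum_{k=t}^js_{k,j}\,c_{k-1}.
\end{equation}
Then $c_j$ depends only on $y_{t:j}$, and $\E[\hat Z_j\hat Z_n]\le c_jZ_n$ by
induction. In particular $\E(\hat Z_n-Z_n)^2\le Z_n(c_n-Z_n)$.

The martingale $\langle\hat\gamma_k,\phi_k\rangle$ has mean
$\langle\lambda_t,\phi_t\rangle$ and final value
$\hat Z_n\langle\mu_n^N,\varphi\rangle$. Since $|\phi_k|^2\le s_{k,n}g_{k,n}$, the
same bound on the increments shows that its total variance is at most
$P^{-1}\sum_ks_{k,n}c_{k-1}Z_n=Z_n(c_n-Z_n)$. For $Z_n>0$,
\[
 Z_n\langle\mu_n^N-\tilde\pi_t,\varphi\rangle
 =(Z_n-\hat Z_n)\langle\mu_n^N,\varphi\rangle
 +\big(\hat Z_n\langle\mu_n^N,\varphi\rangle-\langle\lambda_t,\phi_t\rangle\big).
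\]
We deduce the following bound, which is trivial if $Z_n=0$:
\begin{equation}\label{eq:quenched}
 Z_n\,\E[\mathcal E\mid\G_{t-1},y]\le4(c_n-Z_n).
\end{equation}

\paragraph{Step 3: integration over the record.}
Cover $B(0,m)$ by at most $Cm^d$ unit balls with centres $z_l$, and put
$z_{k,l}=\bar x_k+z_l$. If $|x-z_{k,l}|\le1$, Assumption \ref{as:lip} gives
\[
 K(z,x,u_k)\le\bar K_{k,l}(z):=(2\pi)^{-d/2}
 \exp\big(-\tfrac12(|z-f(z_{k,l},u_k)|-L)_+^2\big),
\]
and $\int\bar K_{k,l}$ depends only on $d$ and $L$. We may thus take
\[
 s_{k,k}=\sum_l\bar\rho(y_k,z_{k,l}),\qquad
 s_{k,j}=\sum_l\bar\rho(y_k,z_{k,l})\int\bar K_{k,l}(z)g_{k+1,j}(z)\,dz\quad(j>k).
\]
For fixed $z$ and $y_{t:k}$, $g_{k+1,j}(z)$ is a sub-probability density in
$y_{k+1:j}$. Also, $z_{k,l}$ does not depend on $y_k$. Assumption \ref{as:env} then
yields $\int s_{k,j}\,dy_{k:j}\le\Lambda:=Cm^d$ for every $y_{t:k-1}$. Since
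$\int Z_j\,dy_{t:j}\le1$, induction in \eqref{eq:c} gives
\[
 \int c_j\,dy_{t:j}\le(1+\Lambda/P)^{j-t+1},\qquad
 \int(c_n-Z_n)\,dy\le(1+\Lambda/P)^{2m}-1 .
\]
Let $E=\Xi_t^c\cap\{D_t\le R\}$ if $t\ge1$, and $E=\Xi_0^c$ if $t=0$. Under $\PP_t$
and given $\G_{t-1}$, the sub-probability density of $Y_{t:n}$ on $E$ is $Z_n$. By
\eqref{eq:rn}, under $\PP$ it is at most $R^dZ_n$. Thus \eqref{eq:quenched} gives
\[
 \E[\one_E\mathcal E]\le4\min\big\{1,\;R^d\big((1+\Lambda/P)^{2m}-1\big)\big\}
 \le CR^d\,\frac{m\Lambda}{P}\le C\,\frac{R^dm^{d+2}}N,
\]
where we used $P\ge N/(4m)$. Finally
$\E[\one_{E^c}\mathcal E]\le4a(R)+8m\,a(m)$. Insert these bounds in
\eqref{eq:split}, average over $t$, and use \eqref{eq:red} and
$R^2a(R)\le\tau(R)$. \qed

\section{Proof of Lemma \ref{lem:fast}}\label{app:fast}

Fix $n\ge2m$ and $t\in\mathcal T_n$, so that $m\le n-t<2m$. As $F_t\le5$, we may
assume that $m$ is large. Under $\PP_t$ we have $D_t\le R=\sqrt m$, and the system
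can be realised with the same noises from time $t$ on. So \eqref{eq:iss} holds with
independent copies $W_j$ of $W_0$.

\paragraph{Step 1: the gate.}
The sum in \eqref{eq:iss} has sub-Gaussian norm at most $C$, so
$\PP_t(\Xi_t)\le Cm\,e^{-cm^2}$. By \eqref{eq:rn} and \eqref{eq:subg},
\[
 \E\varepsilon_t\le a(R)+v\,\PP_t(\Xi_t)\le Ce^{-cm}.
\]

\paragraph{Step 2: the restart error is a covariance.}
Under $\PP$, the density of $X_t$ given $\G_{t-1}$ is at most $(2\pi)^{-d/2}$. Its
restriction to $B(\bar X_t,R)$ is therefore $\ell\lambda_t$, for a
$\G_{t-1}$-measurable function $\ell$ with $0\le\ell\le v$. The measures
$\one_{D_t\le R}\PP$ and $\ell(X_t)\PP_t$ agree on $\G_n\vee\sigma(X_{t:n})$. Let
$\mathbf e$ be the $\G_n$-measurable unit vector in the direction of
$\langle\mu_n-\pi_t,\varphi\rangle$, or $0$ if this vector vanishes. Then
\begin{align}
 \E|\langle\mu_n-\pi_t,\varphi\rangle|
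 &=\E\big[\mathbf e\cdot(\varphi(X_n)-\langle\pi_t,\varphi\rangle)\big]\notag\\
 &\le2a(R)+\E_t\big[\ell(X_t)\,\mathbf e\cdot
   (\varphi(X_n)-\langle\pi_t,\varphi\rangle)\big]\notag\\
 &\le2a(R)+\E_t\big|\operatorname{Cov}_t(\ell(X_t),\varphi(X_n)\mid\G_n)\big| .
 \label{eq:cov}
\end{align}

\paragraph{Step 3: exchanging two copies.}
Under $\PP_t$, let $X'_{t:n}$ be a conditionally independent copy of $X_{t:n}$ given
$\G_n$. The covariance in \eqref{eq:cov} is $\frac12\E_t[\Delta\mid\G_n]$, where
\[
 \Delta=(\ell(X_t)-\ell(X_t'))(\varphi(X_n)-\varphi(X_n')),\qquad|\Delta|\le2v .
\]
For $t\le k<n$, put
\[
 J_k=\tfrac12\,(X_{k+1}-X'_{k+1})\cdot\big(f(X_k,U_k)-f(X'_k,U_k)\big).
\]
For $\epsilon\in\{-1,1\}^{\{t,\dots,n\}}$, let $T_\epsilon$ exchange $X_k$ and $X'_k$
at the times $k$ where $\epsilon_k=-1$. It preserves Lebesgue measure, and
\[
 J_k\circ T_\epsilon=\epsilon_k\epsilon_{k+1}J_k,\qquad
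 \Delta\circ T_\epsilon=\epsilon_t\epsilon_n\Delta .
\]
Expanding the Gaussian transition densities shows that the conditional density of
the two paths is $q=q_0\exp(\sum_kJ_k)$, where $q_0$ is invariant under every
$T_\epsilon$. The likelihoods and $\lambda_t$ enter only through $q_0$. Let
$\Theta=\prod_{k=t}^{n-1}\tanh J_k$. Summing over the free signs
$\epsilon_k\epsilon_{k+1}$ gives
\[
 \sum_\epsilon\epsilon_t\epsilon_n\,q\circ T_\epsilon
 =\Theta\sum_\epsilon q\circ T_\epsilon .
\]
The product $\Delta\Theta$ is invariant under every $T_\epsilon$. Averaging over the
changes of variables $T_\epsilon$, we obtain
\[
 \int\Delta\,q=2^{-(n-t+1)}\int\Delta\sum_\epsilon\epsilon_t\epsilon_n\,
 q\circ T_\epsilon
 =2^{-(n-t+1)}\int\Delta\Theta\sum_\epsilon q\circ T_\epsilon
 =\int\Delta\Theta\,q .
\]
The last term of \eqref{eq:cov} is thus at most $v\,\E_t|\Theta|$.

\paragraph{Step 4: the two copies are often close.}
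Summing \eqref{eq:iss} gives $\sum_{k=t}^nD_k\le C(R+\sum_{j=t}^{n-1}W_j)$. Since
$R\le n-t$, Chernoff's bound provides a constant $C_1$ such that
$\sum_{k=t}^nD_k\le C_1(n-t)$ with $\PP_t$-probability at least $1-e^{-cm}$. The
copy $X'$ has the same joint law with $\G_n$ as $X$, so the same holds for
$D'_k=|X'_k-\bar X_k|$.

On both events, at most $(n-t)/4$ times $k$ satisfy
$\max(D_k,D'_k)>r:=8C_1$. Hence at least $(n-t)/2$ of the pairs $(k,k+1)$ avoid
these times, and for those pairs $|J_k|\le2Lr^2$. Therefore
\[
 \E_t|\Theta|\le2e^{-cm}+\tanh(2Lr^2)^{m/2}.
\]
As $v\le m^{d/2}$, the right side of \eqref{eq:cov} is at most $Ce^{-cm}$. Since
$|\langle\mu_n-\pi_t,\varphi\rangle|\le2$, this and Step 1 give $F_t\le Ce^{-cm}$.
\qed

\section{Proof of Lemma \ref{lem:slow}}\label{app:slow}

Let $n\ge2m$, $\HH_j=\G_n\vee\sigma(X_{0:j})$ and $M_j=\E[\varphi(X_n)\mid\HH_j]$.
This martingale is bounded by $1$, so
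\begin{equation}\label{eq:mart}
 \sum_{t=1}^n\E|M_t-M_{t-1}|^2\le1 .
\end{equation}
Fix $t\in\mathcal T_n$ and set
\[
 A=\{|f(X_{t-1},U_{t-1})-\bar X_t|\le R\}\in\HH_{t-1},\qquad
 A'=A\cap\{D_t\le R\}.
\]
For any fixed $z$, $|z+\xi_{t-1}|\ge|z|$ with probability at least $1/2$. Hence
$\PP(A^c)\le2a(R)$ and $\PP(A'^c)\le3a(R)$. On $A'$ we have $|\xi_{t-1}|\le2R$. So
\eqref{eq:rn} gives, for every variable $Z\ge0$,
\begin{equation}\label{eq:twoway}
 \E[\one_{A'}Z]\le v\,\E_t[\one_AZ]\le e^{2R^2}\,\E Z .
\end{equation}

Under $\PP_t$, the variables $(X_{t:n},Y_{t:n})$ are independent of $X_{0:t-1}$ given
$\G_{t-1}$. Moreover $d\PP_t/d\PP$ is $\HH_t$-measurable, so
$\E_t[\varphi(X_n)\mid\HH_t]=M_t$. Consequently, $\PP_t$-almost surely,
\[
 \langle\pi_t,\varphi\rangle=\E_t[\varphi(X_n)\mid\HH_{t-1}]
 =\E_t[M_t\mid\HH_{t-1}],\qquad
 \varepsilon_t=\PP_t(\Xi_t\mid\HH_{t-1}).
\]
Put $\Delta_t=\langle\pi_t,\varphi\rangle-M_{t-1}$. Jensen's inequality under
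$\PP_t$ and the two inequalities in \eqref{eq:twoway} give
\begin{align*}
 \E[\one_{A'}|\Delta_t|^2]&\le v\,\E_t\big[\one_A|M_t-M_{t-1}|^2\big]
   \le e^{2R^2}\,\E|M_t-M_{t-1}|^2,\\
 \E[\one_{A'}\varepsilon_t]&\le v\,\PP_t(A\cap\Xi_t)
   \le e^{2R^2}\,\PP(\Xi_t)\le2m\,a(m)\,e^{2R^2}.
\end{align*}
Since $\pi_t$ is $\G_n$-measurable,
$\langle\pi_t-\mu_n,\varphi\rangle=\E[\Delta_t\mid\G_n]$. Using $|\Delta_t|\le2$ and
$\varepsilon_t\le1$ outside $A'$, we obtain
\[
 F_t\le\E|\Delta_t|^2+\E\varepsilon_t
 \le15\,a(R)+e^{2R^2}\big(\E|M_t-M_{t-1}|^2+2m\,a(m)\big).
\]
Average over the $m$ values of $t$ and use \eqref{eq:mart}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $x=(x^1,x^2)$. Split the real line into $n_c$ intervals of equal standard
Gaussian probability, and let $\iota(x^2)$ be the index of the interval containing
$x^2$. All likelihoods below are supported on $y\in[-1,1]$ and bounded by $3/4$, so
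$\kappa=3/2$ is admissible. They can be written as in \eqref{eq:model} by inversion
of a uniform noise. Each depends on a table of signs $\varsigma$, and one evaluation
reveals at most one sign. We draw the signs independently and uniformly, and then
select a table. Each coordinate contributes a nonnegative excess MSE, so it is
enough to bound the excess in the first one.

\paragraph{Proof of (i).}
Take $n_c=2N$ and
$\rho(y,x)=\frac12\big(1+\frac12\sgn(y)\sgn(x^1)\varsigma_{\iota(x^2)}\big)$. Then
$Y_0$ is uniform for every table. The posterior mean of $X_0^1$ is
$\sgn(Y_0)\bar\varsigma/\sqrt{2\pi}$, where $\bar\varsigma$ is the mean of the
signs. At least $N$ signs remain unseen, so the conditional variance of
$\bar\varsigma$ is at least $N/n_c^2=1/(4N)$. By \eqref{eq:pyth}, the excess
averaged over tables is at least $1/(8\pi N)$.

\paragraph{A system with two wells.}
Fix an integer $j\ge0$, an integer $M\ge N$ that is sufficiently large depending on
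$j$, and $q\in[1/M,1/2]$. Set
\[
 T=M^4,\quad n=T-1,\quad n_c=M^3,\quad n_r=M^{10},\quad
 H=16\sqrt{\log M},\quad H_k=2^{(k-n+j)_+}H .
\]
Let $\chi(r)=\min\{1,(2r-\frac12)_+\}$. For controls $(u,u')$ with $u>0$ and
$0\le u'\le2u$, define
\[
 f(x,(u,u'))=\big(u'\chi(x^1/u),\,0\big),
\]
which is $4$-Lipschitz in $x$. Take $U_k=(H_k,H_{k+1})$ for $k<n$ and $U_k=(1,0)$
afterwards. Let $X_0=(\beta H,0)+\zeta_0$, where $\beta$ is Bernoulli with parameter
$q$ and $\zeta_0$ is an independent standard Gaussian vector. Write
$\zeta_{k+1}=\xi_k$. The table has $n_r$ rows and $n_c$ columns, and
\[
 \rho(y,x)=\tfrac12\Big(1+\tfrac12\sgn(y)\,\one_{x^1>H/2}\;
 \varsigma_{\lceil n_r|y|\rceil,\,\iota(x^2)}\Big).
\]
The event $\Gamma=\{|\zeta_k^1|\le H/4\text{ for all }k\le n\}$ satisfies
$\PP(\Gamma^c)\le2Te^{-H^2/32}=2M^{-4}$. On $\Gamma$, for all $k\le n$, we have
$X_k^1=\beta H_k+\zeta_k^1$ and $\one_{X_k^1>H/2}=\beta$. Moreover $X_k=\zeta_k$ for
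$k>n$, and
\begin{equation}\label{eq:mom}
 |X_k|\le H\one_{E_k}+|\zeta_k|\qquad(k\le n-j),
\end{equation}
where $E_k=\{\beta=1\}\cup\{|\zeta_i^1|>H/4\text{ for some }i<k\}$ is independent of
$\zeta_k$ and has probability at most $2q$.

Let $Y^\circ_k$ be generated from the same noises as $Y_k$, with $\beta$ in place of
$\one_{X^1_k>H/2}$. Then $Y^\circ_{0:n}=Y_{0:n}$ on $\Gamma$, and
$(\varsigma,\beta,Y^\circ)$ is independent of $\zeta^1_{0:n}$. Let $Q_0$ and $Q_1$ be
the laws of $(\varsigma,Y^\circ_{0:n})$ given $\beta=0$ and $\beta=1$. Under $Q_0$ the
observations are independent, uniform, and independent of $\varsigma$. Also
\[
 \mathcal L:=\frac{dQ_1}{dQ_0}
 =\prod_{k=0}^n\Big(1+\tfrac12\sgn(Y_k^\circ)\,\bar\varsigma_{i_k}\Big),
 \qquad i_k=\lceil n_r|Y_k^\circ|\rceil,
\]
where $\bar\varsigma_i$ is the mean of row $i$. Under both laws the $i_k$ are
independent and uniform. They are distinct except with probability at most
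$T^2/n_r=M^{-2}$.

\paragraph{The well can be identified from the whole table.}
Let $\mathcal L'$ be the same product over $k<T/2$, and
$\hat\beta=\one_{\mathcal L'>1}$. When these rows are distinct, the conditional
error probability under either law is at most the conditional $Q_0$-mean of
$\sqrt{\mathcal L'}$. Now $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$ and
$\E\bar\varsigma_i^2=1/n_c$, so this mean is at most
$(1-1/(32n_c))^{T/2}\le e^{-M/64}$. Thus
$r^*(\varsigma)=\PP(\hat\beta\ne\beta\mid\varsigma)$ satisfies $\E r^*\le2M^{-2}$.

\paragraph{The algorithm cannot identify the well.}
Run the algorithm on $Y^\circ_{0:n}$, and let $\hat x$ be the first coordinate of its
estimate at time $n$. It makes at most $MT=M^5$ evaluations. Fix its random seed and
observations with distinct rows. Under $Q_0$, the conditional mean of $\mathcal L$
given the first $l$ answers is
\[
 \mathcal L_l=\prod_{k=0}^n\Big(1+\frac{\sgn(Y_k^\circ)}{2n_c}\,\Sigma_{k,l}\Big),
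\]
where $\Sigma_{k,l}$ is the sum of the revealed signs of row $i_k$. Each factor is
at least $1/2$. A new answer therefore multiplies $\mathcal L_l$ by $1+z$, where $z$
is conditionally centred and $|z|\le1/n_c$. The final value has mean $1$ and second
moment at most $(1+n_c^{-2})^{M^5}\le e^{1/M}$. Hence the laws of $\hat x$ given
$\beta=0$ and $\beta=1$ are at total variation distance at most
$\delta_M=M^{-2}+(e^{1/M}-1)^{1/2}$. As $q\le1/2$, the probability
$r(\varsigma)=\PP(|\hat x-\beta H_n|\ge H_n/2\mid\varsigma)$ satisfies
$\E r\ge q(1-\delta_M)$.

\paragraph{The excess MSE.}
Since $q\ge1/M$ and $M$ is large, we can fix a table with
$r-\sqrt M\,r^*\ge0.9\,q$. In particular $r^*\le M^{-1/2}$. Restrict expectations
to $\Gamma$, and use independence and the symmetry of $\zeta_n^1$ on $\Gamma$. The
MSE of the algorithm in the first coordinate at time $n$ is then at least
\[
 \E[\one_\Gamma(\zeta_n^1)^2]+\PP(\Gamma)\,\E(\hat x-\beta H_n)^2
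 \ge\E[\one_\Gamma(\zeta_n^1)^2]+H_n^2\,r/5 .
\]
For $n-j\le k\le n$, estimate $X_k^1$ by $H_k\hat\beta$, with the test applied to the
true observations. Since $X_k^1-\zeta_k^1\in[0,H_k]$ always, its MSE is at most
\[
 \E[\one_\Gamma(\zeta_k^1)^2]+H_k^2r^*+\E[\one_{\Gamma^c}(H_k+|\zeta_k^1|)^2]
 \le\E[\one_\Gamma(\zeta_k^1)^2]+H_k^2(r^*+CM^{-2}).
\]
The second coordinate has variance $1$. For $M\ge25$ we have $r/5-r^*\ge0.18\,q$. So,
for large $M$,
\begin{equation}\label{eq:hard}
 e_n-e_{n,*}\ge4^jqH^2/8,\qquad e_{k,*}\le3\quad(n-j\le k\le n).
\end{equation}

\paragraph{Proof of (ii).}
Take $j=0$, $M=N$ and $q=H^{-p}$, which lies in $[1/M,1/2]$ for $N\ge N_0(p)$. By
\eqref{eq:mom}, $\E|X_k|^p\le2^p(2+\E|\zeta_0|^p)$ for all $k$. By \eqref{eq:hard},
the excess is at least $H^{2-p}/8$.

\paragraph{Proof of (iii).}
Take $j=0$, $M=N$ and $q=\frac14e^{-2H^2/s^2}=\frac14N^{-512/s^2}$. Since $s\ge32$,
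$q\ge\frac14N^{-1/2}\ge1/N$. By \eqref{eq:mom},
\[
 \E e^{|X_k|^2/s^2}\le(1+2qe^{2H^2/s^2})(1-4/s^2)^{-1}\le2 .
\]
The excess is at least $qH^2/8\ge N^{-512/s^2}$.

\paragraph{Proof of (iv).}
Choose $j$ with $4^j\ge8b$, then $M\ge N$ large, and $q=H^{-2}$. By \eqref{eq:mom},
$e_{k,*}\le\E|X_k|^2\le8$ for $k\le n-j$, and the same holds for $k>n$. The remaining
times are covered by \eqref{eq:hard}, which also gives $e_n\ge b$. \qed

\begin{thebibliography}{99}\small

\bibitem{FDHJ} E. Flayac, K. Dahia, B. H\'eriss\'e, F. Jean.
A unifying vision of Particle Filtering and Explicit dual Model Predictive
Control. arXiv preprint, March 2023.

\bibitem{Reif} K. Reif, S. G\"unther, E. Yaz, R. Unbehauen.
Stochastic stability of the discrete-time extended Kalman filter.
\emph{IEEE Trans. Automat. Control} 44 (1999).

\bibitem{DMG} P. Del Moral, A. Guionnet.
On the stability of interacting processes with applications to filtering and
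genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001).

\bibitem{LGO04} F. Le Gland, N. Oudjane.
Stability and uniform approximation of nonlinear filters using the Hilbert metric
and application to particle filters. \emph{Ann. Appl. Probab.} 14 (2004).

\bibitem{Whiteley} N. Whiteley.
Stability properties of some particle filters.
\emph{Ann. Appl. Probab.} 23 (2013).

\bibitem{DMO} R. Douc, E. Moulines, J. Olsson.
Long-term stability of sequential Monte Carlo methods under verifiable conditions.
\emph{Ann. Appl. Probab.} 24 (2014).

\bibitem{Lyap} A Lyapunov approach to uniform-in-time estimates for Feynman--Kac
particle models. arXiv:2612.36283 (2026).

\bibitem{vH} R. van Handel.
Uniform time average consistency of Monte Carlo particle filters.
\emph{Stochastic Process. Appl.} 119 (2009).

\bibitem{LGO03} F. Le Gland, N. Oudjane.
A robustification approach to stability and to uniform particle approximation of
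nonlinear filters: the example of pseudo-mixing signals.
\emph{Stochastic Process. Appl.} 106 (2003).

\bibitem{OR} N. Oudjane, S. Rubenthaler.
Stability and uniform particle approximation of nonlinear filters in case of non
ergodic signals. \emph{Stoch. Anal. Appl.} 23 (2005).

\bibitem{HC} K. Heine, D. Crisan.
Uniform approximations of discrete-time filters.
\emph{Adv. in Appl. Probab.} 40 (2008).

\bibitem{TX} K. Tan, Z. Xu.
From POMDP theory to deep RL with particle filters. arXiv:2610.27575 (2026).

\bibitem{RB} J. B. Rawlings, B. R. Bakshi.
Particle filtering and moving horizon estimation.
\emph{Comput. Chem. Eng.} 30 (2006).

\bibitem{CDG} F. C\'erou, P. Del Moral, A. Guyader.
A nonasymptotic theorem for unnormalized Feynman--Kac particle models.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47 (2011).

\bibitem{GEM} F. Gonz\'alez, V. Elvira, J. M\'iguez.
Importance sampling for Bayesian inference: polynomial-dimension dependent error
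bounds. arXiv:2604.02094 (2026).

\bibitem{KV} M. L. Kleptsyna, A. Yu. Veretennikov.
On discrete time ergodic filters with wrong initial data.
\emph{Probab. Theory Related Fields} 141 (2008).

\bibitem{DFMP} R. Douc, G. Fort, E. Moulines, P. Priouret.
Forgetting the initial distribution for hidden Markov models.
\emph{Stochastic Process. Appl.} 119 (2009).

\bibitem{Sheffield} S. Sheffield.
\emph{Random Surfaces}. Ast\'erisque 304 (2005).

\bibitem{Montanari} A. Montanari.
Estimating random variables from random sparse observations.
\emph{European Trans. Telecommun.} 19 (2008).

\end{thebibliography}

\end{document}
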